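\documentclass[11pt]{article}
\usepackage[square,numbers]{natbib}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Linj}{L_{\mathrm{inj}}}
\newcommand{\Ldet}{L_{\mathrm{inj\_det}}}
\newcommand{\Lgid}{L_{\mathrm{gid},1}}
\newcommand{\Lio}{L_{\mathrm{gioid}}}

\title{Pointwise global identifiability of parametric linear ODE models is equivalent to injectivity: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A parametric ODE model is pointwise globally identifiable on a set of parameter values if the output distinguishes each value in the set from all the others. Ovchinnikov and Soto recently stated that, for models linear in the states and rational in the parameters, testing identifiability is polynomial-time equivalent to testing injectivity. We give a short proof over every field, for pointwise identifiability with one output and for pointwise input-output identifiability with any number of outputs. The proof uses only linear algebra, and it reduces identifiability to the injectivity of an expanded map of degree at most three. At nondegenerate parameter values, the pointwise definitions agree with the criterion used in the original reductions. They differ from the coordinatewise definitions stated there, and some change is necessary: we show that the coordinatewise statement is false in the unordered Blum--Shub--Smale model over $\mathbb{Q}(t_1,t_2,\ldots)$, for domains with a uniform polynomial-time membership test.
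\end{abstract}

\section{Introduction}
Before fitting an ODE model to measurements, one wants to know whether two different parameter values could explain the same output. If this never happens within a prescribed set of values, we say that the parameters are pointwise globally identifiable on that set. This view of identifiability as pairwise distinguishability is classical, see Grewal and Glover~\cite{GG}.

A common test eliminates the states and examines the coefficients of the resulting input-output (IO) equations; for linear models, it is analyzed in~\cite{OPT}. Building on this test, Ovchinnikov and Soto~\cite[Theorem~1]{OS} gave reductions from injectivity of polynomial maps to single-output identifiability and to IO-identifiability, and from these to injectivity of unexpanded maps. Their argument uses a Wronskian lemma, Galois theory over perfect closures, symbolic elimination, and the comparison of the two kinds of identifiability from~\cite{OPT}. It does not give a reduction to expanded maps, because the coefficients can have factorially many terms~\cite[Example~4]{OS}.

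In this paper, we prove all four reductions for the pointwise notions, over every field, without computing IO-equations (Theorem~\ref{thm:main}). One parameter value reproduces the output of another exactly when a single linear matrix equation is solvable, and we simply make the unknown matrix a part of the argument of the map. The Cayley--Hamilton theorem replaces all the tools listed above. The resulting map is expanded, so the chains of reductions close up into equivalences.

Our definitions are not literally those of~\cite{OS}. The reductions there proceed by equating identifiability with injectivity of the coefficient map of the IO-equations. Our definitions give exactly this criterion wherever the elimination does not degenerate (Remark~\ref{rem:psi}). The definitions stated in~\cite{OS} ask instead for an injective identifiable function of each parameter separately. This is a different condition (Example~\ref{ex:differ}), and with it the theorem is false in the unordered algebraic model over one field of characteristic zero (Proposition~\ref{prop:false}). So what we prove is the theorem with corrected definitions. We do not decide whether the coordinatewise statement holds over $\mathbb{R}$, $\mathbb{C}$, or finite fields, and we make no claim about identifiability for generic parameter values.

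Several ingredients are borrowed. The companion system in the lower bound is the one used in~\cite{OS}. Comparing two linear systems through $2n$ derivatives is standard (cf.~\cite{GG}), and the ideal in the proof of Lemma~\ref{lem:matrix} is an algebraic form of a bisimulation relation~\cite{vdS}. The map~\eqref{eq:gadget} is that of Balreira, Kosheleva, and Kreinovich~\cite{BKK}, also used in~\cite{OS}, except that we give each equation its own coordinate instead of summing squares. For hidden Markov models over $\mathbb{R}$, Zubia and Jansen~\cite{ZJ} likewise certify non-identifiability by a second parameter value and auxiliary matrices.

Section~\ref{sec:defs} fixes the terminology. The theorem is stated in Section~\ref{sec:main}, and its whole proof is in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:coord} treats the coordinatewise definitions and is not used in the proof.

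\section{Definitions}\label{sec:defs}
Let $\F$ be any field. Our models have states $\bm x=(x_1,\ldots,x_n)$, outputs $\bm y=(y_1,\ldots,y_m)$, and parameters $\bm\alpha=(\alpha_1,\ldots,\alpha_s)$:
\[
\Sigma=\begin{cases}\bm x'=A(\bm\alpha)\bm x\\ \bm y=C(\bm\alpha)\bm x,\end{cases}
\]
where the entries of the matrices $A$ and $C$ are quotients of polynomials over $\F$. We use the following terms.
\begin{enumerate}
\item A point $a\in\F^s$ is \emph{admissible} if no denominator vanishes at it. Substituting $a$ for $\bm\alpha$ then gives a system $\Sigma_a$ with matrices $A_a$ and $C_a$.
\item A \emph{solution} $(\bm x,\bm y)$ of $\Sigma_a$ has entries in some differential field whose constants contain $\F$. We call $\bm y$ an \emph{output} of $\Sigma_a$. Every solution satisfies
\begin{equation}\label{eq:der}
\bm y^{(k)}=C_aA_a^k\bm x,\qquad k\geqslant 0.
\end{equation}
\item A solution $(\bm x^\ast,\bm y^\ast)$, and its output, are \emph{generic} if $x_1^\ast,\ldots,x_n^\ast$ are algebraically independent over $\F$. Up to isomorphism there is exactly one, given by the field $\F(\bm x)$ with $\bm x'=A_a\bm x$.
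\item We write $\F\{\bm y\}$ for the polynomial ring in all the $y_j^{(k)}$. The \emph{IO-ideal} $J_a\subset\F\{\bm y\}$ consists of the polynomials that vanish on the generic output of $\Sigma_a$. By~\eqref{eq:der}, they vanish on every output of $\Sigma_a$.
\end{enumerate}

\begin{definition}[Pointwise IO-identifiability]\label{def:io}
The parameters are \emph{IO-identifiable} on $D\subseteq\F^s$ if $J_a\neq J_b$ for all admissible $a\ne b$ in $D$.
\end{definition}

\begin{definition}[Pointwise identifiability]\label{def:id}
Let $m=1$. The parameters are \emph{identifiable} on $D\subseteq\F^s$ if, for all admissible $a\neq b$ in $D$, the generic output of $\Sigma_a$ is not an output of $\Sigma_b$ in any differential field extension.
\end{definition}

\begin{remark}\label{rem:psi}
Eliminating the states over $\F(\bm\alpha)$ gives IO-equations
\[
y_j^{(r_j)}=\sum_{i=1}^m\sum_{k<r_i}\psi_{jik}(\bm\alpha)\,y_i^{(k)},\qquad 1\leqslant j\leqslant m,
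\]
where the rows $C_iA^k$ with $k<r_i$ are linearly independent ($C_i$ is the $i$th row of $C$). Call an admissible point $a$ \emph{nondegenerate} if these rows remain independent at $a$. Then the coefficient map $\psi$ is defined at $a$ by Cramer's rule, and the $y_i^{(k)}$ with $k<r_i$ are algebraically independent modulo $J_a$. So the specialized equations are the only ones of this shape in $J_a$. Together with their derivatives they generate $J_a$, since they eliminate all the other $y_i^{(k)}$. Thus, for nondegenerate $a$ and $b$,
\[
J_b\subseteq J_a\iff\psi(a)=\psi(b)\iff J_a=J_b.
\]
In view of Lemma~\ref{lem:matrix} below, on a set of nondegenerate points both definitions say that $\psi$ is injective. This is the criterion used in~\cite[Lemmas~1 and~4]{OS}. Our theorem allows degenerate points too.
\end{remark}

We write $\leq_p$ for polynomial-time Karp reducibility. Our reductions work both in the Blum--Shub--Smale (BSS) model over $\F$~\cite{BCSS} and in the Turing model, since they only copy the input coefficients, up to sign. As in~\cite{OS}, domains are \emph{polynomial-time definable}. We take this to mean that $D$ is given by a code, that one fixed machine recognizes codes and decides whether $a\in D$ in polynomial time, and that codes for $\F^N$ and for products can be written down in polynomial time. Quantifier-free formulas are the standard example.

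\section{Main result}\label{sec:main}
Consider the languages
\begin{gather*}
\Linj:=\{(\bm g,D)\mid \bm g\text{ is an expanded polynomial map, injective on }D\},\\
\Lgid:=\{(\Sigma,D)\mid m=1\text{ and }\bm\alpha\text{ is identifiable on }D\},\\
\Lio:=\{(\Sigma,D)\mid \bm\alpha\text{ is IO-identifiable on }D\}.
\end{gather*}
The upper bounds in~\cite{OS} end in a language $\Ldet$ of injective maps, for which unexpanded presentations are used. All we need about it is that an expanded map is also a valid input, so that $\Linj\leq_p\Ldet$.

\begin{theorem}[Main Result]\label{thm:main}
Over every field $\F$, with Definitions~\ref{def:io} and~\ref{def:id},
\[
\Linj\leq_p\Lgid\leq_p\Ldet\quad\text{and}\quad\Linj\leq_p\Lio\leq_p\Ldet.
\]
Moreover, $\Ldet$ can be replaced by $\Linj$ in both chains.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} gives the reductions on the left, and Lemma~\ref{lem:upper} gives the rest.
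\end{proof}

\subsection{Lower bound for both identifiability problems}\label{sec:lower}

\begin{lemma}\label{lem:lower}
$\Linj\leq_p\Lgid$ and $\Linj\leq_p\Lio$.
\end{lemma}
\begin{proof}
Given $\bm g=(g_1,\ldots,g_n)$ and $D$, keep $D$ and take the system
\begin{equation}\label{eq:companion}
x_i'=x_{i+1}\quad(i<n),\qquad x_n'=\sum_{i=1}^n g_i(\bm\alpha)x_i,\qquad y=x_1.
\end{equation}
Every output of $\Sigma_b$ satisfies $y^{(n)}=\sum_i g_i(b)y^{(i-1)}$. Let $y^\ast$ be the generic output of $\Sigma_a$. If $J_a=J_b$, or if $y^\ast$ is an output of $\Sigma_b$, then $y^\ast$ satisfies this equation, that is,
\[
\sum_i g_i(a)x_i^\ast=\sum_i g_i(b)x_i^\ast.
\]
The $x_i^\ast$ are independent, so $\bm g(a)=\bm g(b)$. Conversely, if $\bm g(a)=\bm g(b)$, then $\Sigma_a$ and $\Sigma_b$ are the same system. Hence each kind of identifiability on $D$ is equivalent to the injectivity of $\bm g$ on $D$.
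\end{proof}

\subsection{Upper bound for both identifiability problems}\label{sec:upper}
For an admissible point $a$, let $O_a$ be the $2nm\times n$ matrix obtained by stacking
\[
C_a,\ C_aA_a,\ \ldots,\ C_aA_a^{2n-1}.
\]

\begin{lemma}\label{lem:matrix}
For admissible points $a$ and $b$, the following are equivalent:
\begin{enumerate}
\item[(i)] the generic output of $\Sigma_a$ is an output of $\Sigma_b$ in some differential field extension;
\item[(ii)] $J_b\subseteq J_a$;
\item[(iii)] $O_a=O_bT$ for some $T\in\F^{n\times n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii). The elements of $J_b$ vanish on every output of $\Sigma_b$.

(ii)$\Rightarrow$(iii). Let $\lambda$ be a row vector with $\lambda O_b=0$. By~\eqref{eq:der}, the linear form in $\bm y,\ldots,\bm y^{(2n-1)}$ with coefficients $\lambda$ lies in $J_b$. It then lies in $J_a$, so $\lambda O_a=0$. Therefore, the columns of $O_a$ lie in the column space of $O_b$.

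(iii)$\Rightarrow$(i). Give the polynomial ring $\F[\bm x,\bm z]$ the derivation $\bm x'=A_a\bm x$, $\bm z'=A_b\bm z$, and put $\bm e=C_a\bm x-C_b\bm z$. Let $P$ be the ideal generated by the entries of $\bm e,\ldots,\bm e^{(2n-1)}$, that is, of $O_a\bm x-O_b\bm z$. These are linear forms, so $P$ is prime. The derivation acts linearly on the $2n$-dimensional space of linear forms. By the Cayley--Hamilton theorem, $\bm e^{(2n)}$ is a linear combination of $\bm e,\ldots,\bm e^{(2n-1)}$, so $P$ is closed under the derivation. The substitution $\bm z\mapsto T\bm x$ sends $P$ to zero and fixes $\F[\bm x]$, so $P\cap\F[\bm x]=0$. Hence, in the fraction field of $\F[\bm x,\bm z]/P$, the pair $(\bm x,C_a\bm x)$ is a generic solution of $\Sigma_a$, and $(\bm z,C_b\bm z)$ is a solution of $\Sigma_b$ with the same output.
\end{proof}

\begin{lemma}\label{lem:upper}
$\Lgid\leq_p\Linj$ and $\Lio\leq_p\Linj$. The maps produced have degree at most three.
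\end{lemma}
\begin{proof}
By Lemma~\ref{lem:matrix}, IO-identifiability on $D$ fails if and only if there are admissible $a,b\in D$, a vector $u\in\F^s$, and matrices $T,S\in\F^{n\times n}$ with
\begin{equation}\label{eq:system}
u\cdot(a-b)=1,\qquad O_a=O_bT,\qquad O_b=O_aS.
\end{equation}
Here the first equation expresses $a\neq b$. For identifiability, the same holds with the last equation omitted.

To evaluate the two sides of~\eqref{eq:system}, one evaluates $A$ and $C$ at $a$ and $b$ and forms $O(n)$ matrix products. This takes polynomially many arithmetic operations. Give each operation a new unknown $w$ and the equation $w=p\pm q$, $w=pq$, or $wp=1$, where $p$ and $q$ are constants or earlier unknowns. The elements inverted are exactly the denominators of $\Sigma$ at $a$ and $b$, so these equations also express admissibility. In polynomial time, we have thus rewritten~\eqref{eq:system} as $f_1=\ldots=f_r=0$ with $\deg f_i\leqslant 2$, to be solved in $V=D\times D\times\F^N$.

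Now consider the map
\begin{equation}\label{eq:gadget}
G(v,t)=\bigl(v,\ tf_1(v),\ \ldots,\ tf_r(v)\bigr),\qquad (v,t)\in V\times\F.
\end{equation}
Its value determines $v$, and also determines $t$ if some $f_i(v)\neq0$. If all $f_i(v)=0$, then $G(v,0)=G(v,1)$. So $G$ is injective on $V\times\F$ if and only if the $f_i$ have no common zero in $V$, that is, if and only if the property being tested holds.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Both reductions send products of subsets of $\F$ to such products, so the theorem also holds if all domains are required to have this form. It holds for models with constant terms as well. Write these with a last state fixed at $x_n=1$, and append the row $(0,\ldots,0,1)$ to $O_a$ and $O_b$. In the proof of Lemma~\ref{lem:matrix}, use affine forms in place of linear forms in $\bm y,\ldots,\bm y^{(2n-1)}$, and add $x_n-1$ and $z_n-1$ to the generators of $P$.
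\end{remark}

\begin{corollary}\label{cor:final}
Over every field $\F$, the pointwise problems $\Lgid$ and $\Lio$ are $\mathbf{co\text{-}NP}$-hard, already for $D=\F^s$, and so are $\mathbf{NP}$-hard under Turing reductions. In the BSS model, they lie in $\mathbf{co\text{-}NP}_\F$.
\end{corollary}
\begin{proof}
Encode a 3-CNF formula by the polynomials $v_i^2-v_i$ and one product for each clause, such as $(1-v_1)v_2(1-v_3)$ for $v_1\vee\neg v_2\vee v_3$. The map~\eqref{eq:gadget} built from them is injective on the whole space if and only if the formula is unsatisfiable. Now apply Lemma~\ref{lem:lower}. For the second claim, a solution of~\eqref{eq:system} (without the last equation for $\Lgid$) is a certificate of failure that can be checked in polynomial time.
\end{proof}

\subsection{Counterexamples for the coordinatewise definitions}\label{sec:coord}
Let $\F$ have characteristic zero. Let $E\subseteq\F(\bm\alpha,\bm x)$ be the field generated over $\F$ either by the coefficients $\psi_{jik}$ of the IO-equations or by the entries of all $CA^k\bm x$, $k\geqslant0$. For these two choices, respectively, \cite[Definitions~1 and~2, Remark~1]{OS} impose the following condition on a tuple $\bm D=(D_1,\ldots,D_s)$ of subsets of $\F$:
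\begin{equation}\label{eq:star}
\text{for every $i$, some $h\in E\cap\F(\alpha_i)$ is injective on $D_i$.}
\end{equation}
Here we regard a rational function as a map to $\F\cup\{\infty\}$.

\begin{example}\label{ex:differ}
Take $\F=D_1=D_2=\mathbb{R}$ and the system~\eqref{eq:companion}, for which $\psi=\bm g$. For either choice of $E$, neither of~\eqref{eq:star} and the injectivity of $\bm g$ implies the other, contrary to the proof of~\cite[Lemma~1]{OS}.

The map $\bm g=(\alpha_1^3,\alpha_1+\alpha_2)$ is injective on $\mathbb{R}^2$. For a primitive cube root of unity $\omega$, the automorphism of $\mathbb{C}(\bm\alpha,\bm x)$ over $\mathbb{C}(\bm x)$ given by
\[
\alpha_1\mapsto\omega\alpha_1,\qquad\alpha_2\mapsto\alpha_2+(1-\omega)\alpha_1
\]
fixes $\bm g$, and hence fixes $E$ pointwise. It fixes no nonconstant function of $\alpha_2$, so~\eqref{eq:star} fails.

The map $\bm g=(\alpha_1,\alpha_1\alpha_2)$ is not injective on $\mathbb{R}^2$. However, $g_1,g_2\in E$. For the second choice of $E$, this is seen by solving $y''=g_1y+g_2y'$ and its derivative for $g_1,g_2$; the determinant is $x_1(g_1x_1+g_2x_2)-x_2^2\neq0$. So $\alpha_1,\alpha_2\in E$, and~\eqref{eq:star} holds.
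\end{example}

In general, a different reduction cannot repair this. The reason is that a failure of~\eqref{eq:star} is witnessed by only two field elements. The idea of using quadrics to show that sums of squares need many witnesses is taken from Daans, Dittmann, and Fehm~\cite{DDF}. We need Hoffmann's theorem~\cite{Hoffmann}: if $Q_1$ and $Q_2$ are anisotropic quadratic forms over a field of characteristic other than $2$ and $\dim Q_1\leqslant2^k<\dim Q_2$ for some $k$, then $Q_1$ remains anisotropic over the function field of the quadric $Q_2=0$.

\begin{proposition}\label{prop:false}
Let $\F=\mathbb{Q}(t_1,t_2,\ldots)$. Consider BSS machines over $\F$ that branch on equality, and domains that are polynomial-time definable as in Section~\ref{sec:defs}. For either choice of $E$, no such machine, whatever its running time, computes a many-one reduction from $\Linj$ to the language of pairs $(\Sigma,\bm D)$ satisfying~\eqref{eq:star}, or to its single-output part.
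\end{proposition}
\begin{proof}
Suppose $\rho$ is such a reduction. After renumbering the $t_i$, the finitely many constants of $\rho$ and of the machine for domains lie in $K_0=\mathbb{Q}(t_5,t_6,\ldots)$. Put
\[
c=t_1^2+\ldots+t_4^2,\qquad K=K_0(c),
\]
and let $\sigma$ be the automorphism of $K$ over $K_0$ with $\sigma(c)=-c$.

\emph{Claim 1. If a Boolean combination of polynomial equations over $K$ has a solution $(\xi,\eta)\in\F^2$, then it has one in $K^2$.}
It suffices to show that $L=K(\xi,\eta)$ is purely transcendental over $K$, since we can then specialize the transcendentals to suitable elements of the infinite field $K$. The field $\F$ is the function field over $K$ of the quadric
\[
v_1^2+\ldots+v_4^2-cv_0^2=0.
\]
This form is anisotropic, because $K$ has an ordering with $c<0$. Over $\overline K$, the quadric is integral and rational. In particular, $K$ is algebraically closed in $\F$, which settles the case of transcendence degree $0$. The case of transcendence degree $2$ is immediate. In the remaining case, $L$ has genus zero by L\"uroth's theorem, so it is the function field of a smooth conic over $K$. This conic has a point over $L\subseteq\F$. As $3\leqslant4<5$, Hoffmann's theorem gives it a point over $K$, and so $L$ is rational.

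\emph{Claim 2. For fields $M_1,M_2$ between $K$ and $K(\bm\alpha,\bm x)$, we have $\F M_1\cap\F M_2=\F(M_1\cap M_2)$.}
Adjoin $t_1,\ldots,t_4$ one at a time. The first three are algebraically independent over $K(\bm\alpha,\bm x)$, and $t_4$ is then quadratic. At each step, an element has a unique normal form: a reduced fraction with monic denominator in the first three steps, and $p+qt_4$ in the last. For an element of both extended fields, the coefficients of this form lie in both of the previous fields. This proves the claim.

Let $G_\gamma$ be the map~\eqref{eq:gadget} on $\F^5$ for the single polynomial $v_1^2+\ldots+v_4^2-\gamma$. Then $G_c$ is not injective, while $G_{-c}$ is injective because $\F$ is formally real. A computation on an input from $K$ stays in $K$ and commutes with $\sigma$. Hence $\rho(G_c)$ and $\rho(G_{-c})$ are conjugate pairs $(\Sigma,\bm D)$ and $(\Sigma^\sigma,\bm D^\sigma)$ defined over $K$, and only the second satisfies~\eqref{eq:star}. Membership in $D_i$ is decided in a bounded number of steps, so it is a Boolean combination of equations over $K$.

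Let $E_0$ be defined like $E$, but over $K$, so that $E=\F E_0$. By L\"uroth's theorem, $E_0\cap K(\alpha_i)=K(h_i)$ for some $h_i$, possibly constant. By Claim~2, $E\cap\F(\alpha_i)=\F(h_i)$, and the corresponding field for $\Sigma^\sigma$ is $\F(h_i^\sigma)$.

Since~\eqref{eq:star} fails for $(\Sigma,\bm D)$, there are $i$ and $\xi\neq\eta$ in $D_i$ with $h_i(\xi)=h_i(\eta)$. By Claim~1, we may take $\xi,\eta\in K$. Then $\sigma(\xi)$ and $\sigma(\eta)$ are distinct points of $D_i^\sigma$ at which every element of $\F(h_i^\sigma)$ takes equal values. So~\eqref{eq:star} fails for $(\Sigma^\sigma,\bm D^\sigma)$ too, a contradiction.
\end{proof}

\end{document}
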